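# A Short Proof of the Asymptotic Recovery of PCA for Heteroscedastic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal Component Analysis (PCA) is often applied to samples whose noise variances differ. Hong, Balzano and Fessler found an algebraic formula for how well it recovers a one-dimensional subspace in this setting. Their proof combines several theorems of random matrix theory and then simplifies the outcome. This paper derives the formula directly, with one argument for both sides of the phase transition. The recovery is the slope of a convex function, which we compute by bounding the noise one sample at a time and completing a square. For Gaussian noise, and for any noise with all moments finite, the only result quoted is Burkholder's martingale inequality. A standard truncation extends the proof to a finite fourth moment, which is also shown to be necessary whenever the predicted recovery is positive.

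## I. Introduction

PCA fits a line through the origin to samples $y_1,\dots,y_n\in\mathbb R^d$ by choosing

$$
\hat u\in\operatorname*{argmax}_{\|v\|=1}\ v^TSv,\qquad S:=\frac1d\sum_{i=1}^n y_iy_i^T. \tag{1}
$$

When $n$ and $d$ are comparable, noise keeps this estimate away from the true direction. Hong, Balzano and Fessler [1] determined the limiting angle when the noise level varies from sample to sample.

Their proof has four inputs: the limiting spectral distribution of the noise [2], convergence of the largest noise eigenvalue to the edge of that distribution, blow-up of the derivative of its Stieltjes transform at the edge, and the singular vector theorems of [3]. The second input rests on the no-outlier theorem of Bai and Silverstein [4], which takes a thirty-page paper. Seven further steps turn the resulting integral transforms into the final formula. The generalizations in [5], [6] take the same route. Local laws [7] and free-probability concentration inequalities [8] give finer information about spiked models, with more machinery.

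This paper gives a proof that uses none of these four inputs. It works with real resolvents throughout and never introduces a limiting distribution. When the noise lacks high moments, we also quote the classical norm bound for matrices with i.i.d. entries [9], solely to discard the tails.

Several of the ideas have earlier sources. We bound the noise by the barrier method of Batson, Spielman and Srivastava [10], which Srivastava and Vershynin [11] applied to random samples. The closest arguments are those of Chafaï and Tikhomirov [12] and of Webb and Lynch-Davies [13], who obtain sharp edges for isotropic samples. Our one-step estimate is essentially [13, (3.4)]. Both papers insert corrective shifts to keep the barrier away from the spectrum and then bound their total cost. We avoid those shifts by minimizing a potential, namely a constrained form of the regularized largest eigenvalue of [14]. Reading an overlap from the slope of a largest eigenvalue appears in [15] and [8, Theorem 2.9]. The leave-one-out trace calculation is classical [16], conditioning on the noise follows [3], and the truncation follows [4]. The contribution here is the constrained potential and the short route it allows through these ideas.

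Section II gives the model and the theorem, and Section III proves it. Section IV, which the proof does not need, treats noise with infinite fourth moment. Section V discusses the argument and its limits.

## II. Main result

The samples are

$$
y_i=\theta u z_i+\eta_i\varepsilon_i,\qquad i=1,\dots,n, \tag{2}
$$

where

- $\theta>0$ is the signal amplitude;
- $\eta_i\in\{\sigma_1,\dots,\sigma_L\}\subset[0,\infty)$ are deterministic, and the fraction equal to $\sigma_\ell$ tends to $p_\ell>0$;
- $\sqrt d\,u\in\mathbb R^d$ and $z\in\mathbb R^n$ each have i.i.d. entries from a fixed law with mean zero, unit variance and all moments finite;
- the entries $\varepsilon_{ij}$ of the vectors $\varepsilon_i\in\mathbb R^d$ come from an infinite i.i.d. array with mean zero, unit variance and finite fourth moment;
- $u$, $z$ and the noise are independent.

The conditions on $u$ and $z$ follow from the log-Sobolev assumption of [1], which implies sub-Gaussian tails [17, Section 2.3.2]. For the noise, [1] refers to a tail condition in [2], while the journal version [5] assumes a finite fourth moment. Section IV settles all remaining noise laws of unit variance, so no case is lost by this choice.

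**Theorem 1** (Hong, Balzano and Fessler [1]). *Let $d\to\infty$ with $n/d\to c\in(0,\infty)$. Define*

$$
A(x)=1-c\sum_{\ell=1}^L\frac{p_\ell\sigma_\ell^4}{(x-\sigma_\ell^2)^2},\qquad
B(x)=1-c\theta^2\sum_{\ell=1}^L\frac{p_\ell}{x-\sigma_\ell^2},
$$

*and let $\beta$ be the largest real root of $B$. Then*

$$
|u^T\hat u|^2\ \xrightarrow{\text{a.s.}}\ \max\left(0,\frac{A(\beta)}{\beta B'(\beta)}\right). \tag{3}
$$

The restriction $c>1$ in [1] is not needed.

**Example calculation:** With the single noise level $\sigma_1=1$, the root is $\beta=1+c\theta^2$. The limit is $(c\theta^4-1)/(c\theta^4+\theta^2)$ if $c\theta^4>1$, and zero otherwise.

## III. Proof of main result

Part III.A reduces the theorem to one limit for a largest eigenvalue. Parts III.B–III.E prove that limit when the noise has all moments finite, and III.F removes this assumption.

Limits and $o(\cdot)$, $O(\cdot)$ statements hold almost surely as $d\to\infty$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A scalar added to a matrix means that multiple of the identity. Inverses of singular matrices are set to zero.

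Let $\sigma:=\max_\ell\sigma_\ell$. If $\sigma=0$, then eventually $\hat u=\pm u/\|u\|$ and (3) holds with limit one. We therefore assume $\sigma>0$.

### A. Express the recovery as a slope

On $(\sigma^2,\infty)$, both $A$ and $B$ increase strictly from $-\infty$ to $1$. Each has one root there, say $\alpha$ for $A$ and $\beta$ for $B$. Define

$$
\Lambda(x):=x+c\sum_{\ell=1}^L\frac{p_\ell\sigma_\ell^2x}{x-\sigma_\ell^2},\qquad T(x):=xB(x).
$$

Direct calculation gives

$$
\Lambda'(x)=A(x),\qquad T(x)=x-\theta^2\left(c-1+\frac{\Lambda(x)}x\right). \tag{4}
$$

In particular, $\Lambda$ increases strictly to infinity on $[\alpha,\infty)$.

Let $q:=|u^T\hat u|^2$ and $f(t):=\lambda_{\max}(S+tuu^T)$. The function $f$ is convex, being a maximum of affine functions. Testing with $\hat u$ shows that $f(t)\ge f(0)+tq$. The remaining parts prove that

$$
f(T(x))\longrightarrow\Lambda(x)\qquad\text{for each fixed }x>\alpha. \tag{5}
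$$

To deduce the theorem, put $x_*:=\max(\alpha,\beta)$. For $x_*<x_1<x_2$ we have $0<T(x_1)<T(x_2)$, so convexity and (5) give

$$
\limsup q\le\frac{\Lambda(x_2)-\Lambda(x_1)}{T(x_2)-T(x_1)}.
$$

Let $x_1,x_2$ decrease to $x_*$ through rational values. Since $T'(x_*)=B(x_*)+x_*B'(x_*)>0$, we obtain $\limsup q\le A(x_*)/T'(x_*)$.

If $\beta\le\alpha$, this bound is zero and $A(\beta)\le0$, which proves (3). If $\beta>\alpha$, the bound is $A(\beta)/(\beta B'(\beta))$. In that case, for $\alpha<x<\beta$ we have $T(x)<0=T(\beta)$, and therefore

$$
\liminf q\ge\frac{\Lambda(\beta)-\Lambda(x)}{T(\beta)-T(x)}.
$$

Letting $x$ increase to $\beta$ through rational values gives the matching lower bound.

### B. Control quadratic forms

Burkholder's inequality [18], followed by Minkowski's, states that martingale differences $D_j$ satisfy, for each $k\ge2$,

$$
\Big\|\sum_jD_j\Big\|_{L^k}^2\le C_k\sum_j\|D_j\|_{L^k}^2. \tag{6}
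$$

Let $\zeta$ have independent entries with mean zero, unit variance and uniformly bounded moments of each order. For a deterministic symmetric matrix $M$,

$$
\zeta^TM\zeta-\operatorname{tr}M=\sum_j\Big[M_{jj}(\zeta_j^2-1)+2\zeta_j\sum_{i<j}M_{ij}\zeta_i\Big].
$$

Applying (6) to the outer sum and then to the inner sums gives

$$
\|\zeta^TM\zeta-\operatorname{tr}M\|_{L^k}\le C_k'\|M\|_F. \tag{7}
$$

Now suppose that for each $d$ we have $O(d)$ pairs $(\zeta,M)$, with $M$ possibly random but independent of its partner $\zeta$. Almost surely, for all large $d$, every pair satisfies

$$
|\zeta^TM\zeta-\operatorname{tr}M|\le d^{1/8}\|M\|_F. \tag{8}
$$

Indeed, conditioning on $M$ and using (7) with $k=24$ bounds each failure probability by $O(d^{-3})$. A union bound and the Borel–Cantelli lemma give the claim.

### C. Bound the noise one sample at a time

Let $X$ have columns $\xi_i:=\eta_i\varepsilon_i/\sqrt d$, and put $W:=XX^T=\sum_i\xi_i\xi_i^T$. For a positive semidefinite $d\times d$ matrix $V$, define $m_V(\lambda):=d^{-1}\operatorname{tr}(\lambda-V)^{-1}$ and

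$$
F(V):=\min\left\{\lambda+d^{-1/2}m_V(\lambda)\ :\ \lambda>\|V\|,\ m_V(\lambda)\le1/\alpha\right\}. \tag{9}
$$

The feasible set is a closed half-line, on which the objective is strictly convex and tends to infinity. Thus there is a unique minimizer $\lambda_V$, and $\|V\|<\lambda_V<F(V)$. Its resolvent $R:=(\lambda_V-V)^{-1}$ has two properties.

**Property 1.** *We have $\operatorname{tr}R\le d/\alpha$ and $\|R\|_F\le d^{3/4}$.*

The first bound is the constraint. The second holds because the right derivative of the objective at $\lambda_V$, which is $1-d^{-3/2}\operatorname{tr}R^2$, is nonnegative.

**Property 2.** *For $\xi\in\mathbb R^d$, let $a:=\xi^TR\xi$ and $b:=\xi^TR^2\xi/\operatorname{tr}R^2$. If $a+b\|R\|<1$, then*

$$
F(V+\xi\xi^T)\le F(V)+\delta,\qquad \delta:=\frac{b}{1-a-b\|R\|}.
$$

To see this, let $Q:=(\lambda_V+\delta-V)^{-1}$. It commutes with $R$, and

$$
R-Q=\delta RQ,\qquad \frac{R}{1+\delta\|R\|}\preceq Q\preceq R.
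$$

Since $\xi^TQ\xi\le a<1$, the matrix $\lambda_V+\delta-V-\xi\xi^T$ is positive definite. By the Sherman–Morrison formula, the trace of its inverse is

$$
\operatorname{tr}Q+\frac{\xi^TQ^2\xi}{1-\xi^TQ\xi}
\le\operatorname{tr}R-\left(\frac{\delta}{1+\delta\|R\|}-\frac b{1-a}\right)\operatorname{tr}R^2
=\operatorname{tr}R.
$$

So $\lambda_V+\delta$ is feasible for $V+\xi\xi^T$, with objective at most $F(V)+\delta$. This proves Property 2.

We now add the noise vectors in order. Let $R_i,a_i,b_i$ be the quantities above for $V=\sum_{j<i}\xi_j\xi_j^T$ and $\xi=\xi_i$. Then $R_i$ depends only on $\varepsilon_1,\dots,\varepsilon_{i-1}$, and

$$
b_i=\frac{\eta_i^2}{d}\,\omega_i,\qquad \omega_i:=\frac{\varepsilon_i^TR_i^2\varepsilon_i}{\operatorname{tr}R_i^2}\ge0.
$$

The matrix $R_i^2/\operatorname{tr}R_i^2$ has trace one and Frobenius norm at most one. By (8) and Property 1, for all large $d$ and all $i$,

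$$
a_i\le\frac{\eta_i^2}{\alpha}+\sigma^2d^{-1/8},\qquad b_i\|R_i\|\le2\sigma^2d^{-1/8}.
$$

Because $\eta_i^2/\alpha\le\sigma^2/\alpha<1$, Property 2 applies at every step. Taking $\lambda=\alpha$ in (9) gives $F(0)\le\alpha+o(1)$, and so

$$
F(W)\le\alpha+o(1)+\frac{1+o(1)}d\sum_{i=1}^n\frac{\eta_i^2}{1-\eta_i^2/\alpha}\,\omega_i.
$$

The variables $\omega_i-1$ are martingale differences, bounded in $L^4$ by (7). By (6), replacing each $\omega_i$ by one changes the normalized sum by a term with fourth moment $O(d^{-2})$. That term tends to zero almost surely, so $\limsup F(W)\le\Lambda(\alpha)$.

Since $\|W\|<\lambda_W<F(W)$ and $m_W$ is decreasing, we conclude that

$$
\limsup\|W\|\le\Lambda(\alpha),\qquad m_W(\lambda)\le\frac1\alpha\ \text{ eventually, for each }\lambda>\Lambda(\alpha). \tag{10}
$$

### D. Evaluate the resolvent trace

Fix $x>\alpha$, and put

$$
\lambda:=\Lambda(x),\qquad G:=(\lambda-W)^{-1},\qquad m:=m_W(\lambda).
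$$

By (10), eventually $G$ is positive definite, $\|G\|=O(1)$ and $1/\lambda\le m\le1/\alpha$.

The matrix $G_i:=(\lambda-W+\xi_i\xi_i^T)^{-1}$ is independent of $\xi_i$. Also $0\prec G_i\preceq G$, and $G-G_i$ has rank at most one, so $|\operatorname{tr}G-\operatorname{tr}G_i|\le\|G\|$. Hence (8) gives $\xi_i^TG_i\xi_i=\eta_i^2m+o(1)$, uniformly in $i$. By the Sherman–Morrison formula,

$$
\lambda m-1=\frac1d\operatorname{tr}(GW)
=\frac1d\sum_{i=1}^n\frac{\xi_i^TG_i\xi_i}{1-\xi_i^TG_i\xi_i}
=c\sum_{\ell=1}^L\frac{p_\ell\sigma_\ell^2m}{1-\sigma_\ell^2m}+o(1).
$$

The denominators stay away from zero because $m\le1/\alpha$. Dividing by $m$ and rearranging gives $\Lambda(x)=\Lambda(1/m)+o(1)$. Both $x$ and $1/m$ lie in $[\alpha,\infty)$, where $\Lambda$ has a continuous inverse. Therefore

$$
m\longrightarrow1/x. \tag{11}
$$

### E. Complete the square

We now add the signal. Define

$$
g:=xu+\frac{\theta}{\sqrt d}Xz,\qquad v:=Gg,\qquad \tau:=2x-\frac{\theta^2\|z\|^2}d-g^TGg.
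$$

Expanding $S=(X+\theta uz^T/\sqrt d)(X+\theta uz^T/\sqrt d)^T$ gives the exact identity

$$
\begin{aligned}
\lambda-S-\tau uu^T&=\lambda-W-ug^T-gu^T+(g^TGg)\,uu^T\\
&=(I-uv^T)(\lambda-W)(I-vu^T).
\end{aligned} \tag{12}
$$

The quantities $\|u\|^2$, $\|z\|^2/d$, $u^Tv$ and $g^TGg$ are quadratic forms in $\zeta=(\sqrt d\,u,z)$. Their symmetrized matrices are independent of $\zeta$ and have Frobenius norm $O(d^{-1/2})$, because $\|G\|$ and $\|X\|$ are bounded. Their traces are, respectively,

$$
1,\qquad n/d,\qquad xm,\qquad x^2m+\theta^2(\lambda m-1).
$$

Thus (8), (11) and (4) give

$$
\|u\|\to1,\qquad u^Tv\to1,\qquad g^TGg\to x+\theta^2\Big(\frac\lambda x-1\Big),\qquad \tau\to T(x).
$$

The matrix in (12) is positive semidefinite, and its smallest eigenvalue is $\lambda-f(\tau)$. Testing it with $v$, whose norm is at least $|u^Tv|/\|u\|\to1$, gives

$$
0\le\lambda-f(\tau)\le(1-u^Tv)^2\,\frac{g^TGg}{\|v\|^2}\longrightarrow0.
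$$

Finally, $|f(\tau)-f(T(x))|\le|\tau-T(x)|\,\|u\|^2\to0$. This proves (5) for noise with all moments finite.

### F. Truncate the noise

We use the following result of Yin, Bai and Krishnaiah [9]. If $\Delta$ is the $d\times n$ corner of an infinite i.i.d. array with mean zero, variance $s^2$ and finite fourth moment, and $n/d\to c$, then $\|\Delta\|/\sqrt d\to(1+\sqrt c)s$ almost surely. We need only the upper bound, and the value of the constant does not matter.

For a large integer $K$, let $\bar\varepsilon_{ij}$ be $\varepsilon_{ij}\mathbf 1\{|\varepsilon_{ij}|\le K\}$, centered and scaled to unit variance. Bars denote quantities built from this bounded noise. The differences $\varepsilon_{ij}-\bar\varepsilon_{ij}$ satisfy the hypotheses just stated, and their standard deviation $s_K$ tends to zero as $K\to\infty$. Hence

$$
\limsup\|X-\bar X\|\le\sigma(1+\sqrt c)s_K.
$$

By (10), $\limsup\|\bar X+\theta uz^T/\sqrt d\|\le\sqrt{\Lambda(\alpha)}+\theta\sqrt c$. It follows that $\limsup\|S-\bar S\|\le Cs_K$, with $C$ independent of $K$. Since $|f-\bar f|\le\|S-\bar S\|$ and $\bar f$ satisfies (5), letting $K\to\infty$ proves (5) for $f$. This completes the proof of Theorem 1. ∎

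## IV. Dependence on the noise tails

Without a fourth moment, (3) holds exactly when its right-hand side is zero.

**Theorem 2.** *Keep the model of Section II, except that $\mathbb E\varepsilon_{11}^4=\infty$. Suppose that $\sigma>0$, that $d$ runs through the multiples of a fixed integer $d_0$, and that $n/d\to c\in(0,\infty)$. Then $\liminf|u^T\hat u|^2=0$ almost surely. If also $A(\beta)\le0$, then $|u^T\hat u|^2\to0$ almost surely.*

*Proof.* Bound (8) still holds for quadratic forms in $(\sqrt d\,u,z)$. We use it only for countably many sequences of matrices, so the exceptional null set does not depend on the subsequences chosen below.

*The noise norm is unbounded.* For $d=2^kd_0$, consider the entries $\varepsilon_{ij}$ with $\eta_i=\sigma$ and $d/2<j\le d$. These sets are disjoint for different $k$ and have size of order $4^k$. An infinite fourth moment implies

$$
\sum_k4^k\,\mathbb P\big(|\varepsilon_{11}|>N2^{k/2}\big)=\infty\qquad\text{for every }N.
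$$

By the second Borel–Cantelli lemma, $X$ infinitely often has an entry of magnitude above $\sigma N/\sqrt{d_0}$. Thus $\limsup\|W\|=\infty$.

*Subsequences with $\|W\|\to\infty$.* The strong law of large numbers gives $d^{-1}\operatorname{tr}W=O(1)$. By (8),

$$
u^TWu\le d^{-1}\operatorname{tr}W+d^{-3/8}\|W\|=o(\|W\|).
$$

The signal $\theta uz^T/\sqrt d$ has bounded norm, so $u^TSu=o(\|W\|)$ and $\|S\|/\|W\|\to1$. Hence $q\le u^TSu/\|S\|\to0$, which proves the first assertion.

*Subsequences with $\|W\|\to w<\infty$.* Assume $A(\beta)\le0$, that is, $\beta\le\alpha$. Let $x_0\ge\alpha$ solve $\Lambda(x_0)=\max(w,\Lambda(\alpha))$. Take a rational $x>x_0$ and put $\lambda=\Lambda(x)$. Both $G$ and its truncated version $\bar G$ are eventually positive definite, with norm at most $1/(\lambda-\Lambda(x_0))+o(1)$. The resolvent identity gives

$$
|m-\bar m|\le d^{-1}\|G\|\,\|\bar G\|\,\big(\|X\|_F+\|\bar X\|_F\big)\|X-\bar X\|_F.
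$$

By the strong law, the upper limit of the right side is at most $Cs_K$, with $C$ independent of $K$. So (11) holds along the subsequence, and III.E gives (5) for these $x$.

If $x_0=\alpha$, then III.A gives $q\to0$. Otherwise $w=\Lambda(x_0)$ and $T(x_0)>0$. A top unit eigenvector $e$ of $W$, chosen as a function of $W$, satisfies $e^Tu\to0$ by (8). Thus $f(0)\ge e^TSe\to w$, and $f(t)\ge f(0)+tq$ yields

$$
\limsup q\le\frac{\Lambda(x)-\Lambda(x_0)}{T(x)}.
$$

The right side tends to zero as $x\downarrow x_0$. Every subsequence has a further subsequence of one of the two kinds considered, so $q\to0$. ∎

## V. Discussion and extensions

The proof gives a direct meaning to the functions found in [1]. The curve $x\mapsto(xB(x),\Lambda(x))$, for $x>\alpha$, traces the limiting graph of $t\mapsto\lambda_{\max}(S+tuu^T)$. When this curve crosses $t=0$, it does so at $x=\beta$, and its slope there is $A(\beta)/(\beta B'(\beta))$. Otherwise it begins at some $t\ge0$ with slope zero, because $A(\alpha)=0$, and convexity forces the recovery to vanish. The threshold $\beta=\alpha$ needs no separate treatment.

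The potential (9) supplies both facts about the noise that the calculation requires. It keeps the spectrum below $\Lambda(\alpha)+o(1)$, and its constraint selects the correct solution of $\Lambda(1/m)=\lambda$.

The argument uses the randomness of $u$ and concerns only the top eigenvector. Deterministic directions in non-Gaussian noise would need further estimates on $u^TGu$. Finding an equally short proof for the lower components of a multi-dimensional subspace [5] is a natural next step.
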